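# Irrelevant features bias local linear models on supervised neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

SILO fits a local linear model with random forest weights in order to lower the bias of the forest. Irrelevant features in that model are usually thought to cost only variance. We show that they also create bias. We consider independent uniform or binary features in the limit of many workers, where variance disappears. The added bias is governed by the covariance between the local residual and the amount of splitting on irrelevant features.

For Breiman's fully grown trees, with $N$ points per worker, the default `mtry`, binary irrelevant features and $7\log_2N\le p\le N$ features in all, the local model multiplies the forest's bias on a noiseless step function by $(1+o(1))\log_2N$. On noiseless XOR with $\log N\ll p\ll\log^2N$, it predicts the wrong sign at every point, with diverging magnitude. For honest trees that cut at most $d$ features per leaf, the worst-case ratio of SILO's squared bias to that of a single tree has order exactly $\min(p,d^2)$. Centering within leaves removes the effect of irrelevant features and lowers this ratio to $O(d)$.

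## 1 INTRODUCTION

A random forest assigns to each test point a weighted set of neighbors. Bloniarz, Wu, Yu and Talwalkar [1] proposed SILO, which fits a linear model to these neighbors. In its distributed form, workers grow forests separately and a master pools their normal equations. The same construction underlies local linear forests [2] and the explanation method MAPLE [3].

The usual account of the local model is that it trades bias for variance. SILO is consistent in fixed dimension, and in the experiments of [1] it has less bias and slightly more variance than the forest. MAPLE selects features to control the extra variance. Local linear forests add a ridge penalty, and their authors also found screening useful. On this account, a feature that is independent of everything else should become harmless once there are enough workers.

We ask whether this is so. *With the trees held fixed and the variance averaged away, do irrelevant features change the prediction of SILO, and by how much?*

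They do, and the change can exceed the signal. A tree that fails to find the signal keeps splitting on irrelevant features. Its neighbors therefore resemble the test point in those features more than the neighbors from a successful tree do. The local model extrapolates toward perfect resemblance, which gives the worst trees the largest weights.

We establish the following for independent uniform or binary features. Apart from Corollary 1, the results concern the many-worker limit.

- A formula for the added bias. It is asymptotic for honest trees with arbitrary thresholds, and exact, without honesty, for binary irrelevant features and procedures that treat them symmetrically (Theorems 1 and 2).
- The sharp worst-case inflation of squared bias relative to a single honest tree, $\Theta(\min(p,d^2))$. This yields a consistency theorem for unregularized SILO in growing dimension (Theorem 3 and Corollary 1).
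- Three failures with Breiman's splitting rule and binary irrelevant features. Two use fully grown trees and noiseless data. The third has noise and depth-limited trees, and SILO's risk diverges while the forest's tends to zero (Theorems 4 and 5).
- A repair with the same order of communication cost (Theorem 6).

## 2 LOCAL MODELS WITH FOREST WEIGHTS

Each of $W$ workers holds $N$ i.i.d. observations with $p$ features. All workers grow the same number of trees by the same randomized procedure. At a test point $x$, each tree spreads unit weight evenly over the observations in its leaf. The master fits an affine function by weighted least squares and evaluates it at $x$. This is Algorithm 1 of [1].

### 2.1 The many-worker limit

Draw one worker's data and one tree, and let $A$ be the leaf containing $x$. Let $(U,Y)$ be an observation drawn uniformly from that leaf, counting multiplicities. We call $(U,Y)$ a *neighbor* of $x$. Unless indicated otherwise, expectations refer to this experiment.

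The regression function $g$ depends on a set $S$ of $s\ge1$ features. The other $r=p-s$ features are *irrelevant*. Let $f$ and $f_S$ be the least-squares approximations of $Y$ by affine functions of $U$ and of $U_S$. Define
$$F(x)=EY,\qquad T(x)=f(x),\qquad T_S(x)=f_S(x),\qquad e=Y-f_S(U).$$

When the Gram matrix of $(1,U)$ is nonsingular, the law of large numbers shows that the first three quantities are the limits, as $W\to\infty$, of the averaged forests, of SILO, and of an oracle SILO whose local model uses only $S$. Increasing $W$ at fixed $N$ is the design of the experiment in Section 4.1.2 of [1]. All three predictors use the same trees, so $T-T_S$ isolates the effect of irrelevant features on the local model.

### 2.2 Neighborhoods as colliders

Suppose the features are independent. Under a product kernel they remain independent, and irrelevant features receive slope zero. The same holds inside one honest leaf. A forest neighborhood, however, is a mixture of leaves. A point can become a neighbor by matching $x$ in relevant features or by matching it in irrelevant ones. Conditioning on being a neighbor makes the two kinds of agreement dependent, as in Berkson's paradox [4]. Each resulting slope is small, but at $x$ their contributions add up instead of cancelling.

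Irrelevant features are known to affect the bias of the forest itself, because they compete for splits [5], [6]. That effect is already present in $F$ and $T_S$. The theory of forest-weighted local linear regression in [1], [2] and [7] takes $p$ to be fixed. Methods that fit a polynomial separately in each leaf [8] do not mix leaves before fitting. We know of no earlier account of the bias studied here.

## 3 BIAS FROM IRRELEVANT FEATURES

We standardize the features, which does not change the predictions of SILO.

**Assumption 1.** *The coordinates of $X$ are independent, and each is uniform on $[-\sqrt3,\sqrt3]$ or on $\{-1,1\}$. The response is $y=g(X)+\epsilon$, where $g$ is square integrable and $\epsilon$ is independent of $X$, with mean zero and finite variance $\sigma^2$.*

Each result uses at most one of the next two assumptions. The first is the population form of the honesty condition in [1].

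**Assumption 2.** *The trees are random axis-aligned partitions. Every leaf has positive probability and is cut along at most $d\ge1$ distinct features. Given the tree, $(U,Y)$ has the law of $(X,y)$ conditioned on $X\in A$.*

**Assumption 3.** *The irrelevant features are binary. The tree-growing procedure is equivariant in law under permutations and sign changes of these features. The same data may be used to grow the trees and to fit the local model.*

Under Assumption 2, let $c=E(U\mid A)$ be the center of the leaf and put
$$R=\sum_{j\notin S}x_jc_j .$$
This measures how much the leaf has been cut along irrelevant features. An uncut feature contributes $0$, and a cut binary feature contributes $1$. A uniform feature cut once at its median contributes $3/4$ on average over $x$.

**Theorem 1.** *Under Assumptions 1 and 2, suppose each irrelevant feature is cut in $A$ with probability at most $\delta\le1/2$. Then*
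$$\big|T(x)-T_S(x)-\operatorname{Cov}(R,e)\big|\le 24\,d\delta\,(d+\sqrt s)\,(Ee^2)^{1/2}. \tag{1}$$

If the irrelevant features have a common law and are treated symmetrically, one may take $\delta=d/r$ when $r\ge2d$. The remainder then vanishes as $r\to\infty$ with $d$, $s$ and $Ee^2$ bounded. Since $Ee=0$, the theorem says that each tree's residual enters with weight $1+R-ER$. This weight can be of order $d$ and can have either sign.

For binary irrelevant features the formula is exact. Let $J$ be the number of irrelevant features split on the path to $A$. Let $\tilde J$ be the least-squares approximation of $J$ by an affine function of $U_S$.

**Theorem 2.** *Under Assumptions 1 and 3, suppose the Gram matrix of $(1,U_S)$ is nonsingular and $EJ<r$. Then the full Gram matrix is nonsingular, and*
$$T(x)=T_S(x)+\gamma\operatorname{Cov}(J,e),\qquad \gamma=\frac{r-\tilde J(x)}{r-EJ+E(J-\tilde J(U))^2}. \tag{2}$$

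All proofs are in the supplement that follows the references.

### 3.1 How large the bias can be

Let $\|\cdot\|_X$ be the $L^2$ norm under the design. Let $g_\theta$ replace $g$ by its mean on each leaf of the tree $\theta$, and let $B=E_\theta\|g_\theta-g\|_X^2$ be the squared bias of a single tree. Under Assumption 2, Jensen's inequality gives $\|F-g\|_X^2\le B$. For SILO there is an extra factor.

**Theorem 3.** *Under Assumptions 1 and 2, with no restriction on $s$,*
$$\|T-g\|_X\le\Big(1+\sqrt2\,\min\big(6d,\sqrt{3p}\big)\Big)\sqrt B. \tag{3}$$
*Conversely, there is a universal $c_0>0$ with the following property. For all $p,d\ge1$ there are a forest satisfying Assumption 2, with all features uniform, and a bounded function $g$ of one feature, such that $B>0$ and $\|T-g\|_X^2\ge c_0\min(p,d^2)B$.*

Thus for trees of logarithmic depth, the inflation is at most of order $\log^2N$ in every dimension. The upper bound extends the consistency theorem of [1], for random test points, to growing $p$. No penalty is needed.

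**Corollary 1.** *Under Assumption 1, let SILO use $M$ axis-aligned trees in total, chosen independently of the observations in the local model. Suppose they have average squared bias $B$, and that every leaf is cut along at most $d\ge1$ features and has probability at least $k/N$. If $\sigma$ is bounded,*
$$\min(p,d^2)\,B\to0\qquad\text{and}\qquad \frac{k}{p^2+p\log M}\to\infty,$$
*then the prediction $\hat g$ of SILO satisfies $\hat g(X)-g(X)\to0$ in probability at an independent test point $X$. The number of workers is arbitrary.*

## 4 DISTRIBUTED SILO WITH BREIMAN'S TREES

We now use the trees of [9]. At each node, $m$ of the $p$ features are drawn without replacement. The split maximizing the CART criterion among them is made, with ties broken at random. Thresholds lie midway between adjacent observations.

A node becomes a leaf if its responses are all equal, if it has at most $n_0$ points for a fixed $n_0$, or if all drawn features are constant in it. The same observations grow the tree and fit the local model. Write $q=m/p$ and $L=\log_2N$.

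### 4.1 Fully grown trees

Here a tree may be grown on the worker's data or on a bootstrap sample of it. The responses are noiseless, as they are when MAPLE explains a deterministic predictor.

**Theorem 4.** *Let $N\to\infty$.*

*(a) Let $X_1$ be uniform, let the other features be binary, and let $y=\operatorname{sign}(X_1)$. Suppose $2L\le m\le p/2$, $p\le N$ and $qL\to\infty$. For each fixed $x_1\ne0$ and all values of the other coordinates, $F(x)-g(x)\to0$, $|F(x)-g(x)|\ge(1-q)^L/8$, and*
$$T(x)-g(x)=(1+o(1))\,L\,\big(F(x)-g(x)\big). \tag{4}$$

*(b) Let all features be binary and let $y=X_1X_2$. Suppose $m=\lfloor p/3\rfloor$, $p/L\to\infty$ and $p/L^2\to0$. There is $c_1>0$ such that, for large $N$ and every $x$, the forest satisfies $F(x)g(x)\in(0,1]$, whereas*
$$T(x)g(x)\le-c_1\min\big(L^2/p,\ p/L\big)\to-\infty. \tag{5}$$

Part (a) covers the default $m=\lfloor p/3\rfloor$ whenever $7L\le p\le N$. With $p=\lceil L^2\rceil$ and $m=\lceil\frac12L\ln L\rceil$, it shows that the forest is consistent while $|T(x)|$ grows at least as fast as $\sqrt L$.

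In part (b), the trees that discover the interaction stop early. They have small $J$, so they receive large negative weights.

**Remark 1.** *Few workers are needed relative to $N$. In (b), and in the divergent case of (a), the actual prediction differs from $T(x)$ by $o_P(1)$ once $W/p^8\to\infty$. A polylogarithmic number of workers therefore suffices.*

**Remark 2.** *A ridge penalty $\lambda$ on the slopes is equivalent to adding independent noise of variance $\lambda$ to each regressor. Formula (2) then holds with the projections taken on the noisy regressors and with $\lambda r$ added to the denominator. A fixed penalty only replaces the factor $L$ in (4) by $L/(1+\lambda)$.*

### 4.2 Noisy responses

The effect does not depend on stopping at pure nodes. At a fixed depth, every split on a relevant feature displaces a split on an irrelevant one.

Let $\rho_k$ be the $k$th Rademacher function on $[-\sqrt3,\sqrt3]$. It equals $+1$ on the left half, and $-1$ on the right half, of each dyadic subinterval of generation $k-1$. Set
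$$g(x)=\sum_{k\ge1}(-1)^kk^{-2/3}\rho_k(x_1). \tag{6}$$
This is a fixed function of one feature. It is square integrable, but rough and unbounded.

**Theorem 5.** *Let $X_1$ be uniform, let the other features be binary, let $g$ be given by (6), and let the noise be Gaussian with $\sigma>0$. Grow each tree on the worker's full sample, to maximum depth $d$, with $m=p/3>d$. Then $F$, $T_S$ and $T$ have limits as $N\to\infty$ for almost every $x$. As $d\to\infty$, these limits satisfy*
$$\|F-g\|_X^2=O(d^{-1/3}),\qquad\|T_S-g\|_X^2=O(d^{-1/3}),\qquad\|T-g\|_X^2\ge c_2\,d^{1/6}$$
*for a constant $c_2>0$.*

**Remark 3.** *The same bounds hold with all features uniform and $r\ge d^4$, for the honest centered forest [10] of depth $d$ that bisects feature 1 with probability $1/3$ and otherwise bisects a uniformly chosen irrelevant feature.*

### 4.3 Centering within leaves

The spurious slopes come entirely from differences between leaves. This suggests estimating slopes from variation within leaves, as the fixed-effects estimator does for panel data [11].

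---

**Algorithm 1:** Distributed SILO with leaf centering

1. For each tree, the worker computes the means of the features and of the response in the leaf of $x$. It also computes the unbiased sample covariances of the features with each other and with the response. A one-point leaf contributes zero covariances.
2. The worker averages these quantities over its trees and sends the $O(p^2)$ resulting numbers.
3. The master averages the messages to obtain $\bar u,\bar y,C,v$, and returns $\bar y+(x-\bar u)^TC^{+}v$.

---

Let $T_c$ be the predictor obtained when the four averages are replaced by their expectations. Under Assumption 2 we take $C=E\operatorname{Cov}(U\mid A)$ and $v=E\operatorname{Cov}(U,Y\mid A)$. These are the expectations when honest leaves hold at least two points.

**Theorem 6.** *Under Assumption 1 and either Assumption 2 or Assumption 3, every irrelevant feature has slope exactly zero in $T_c$. Under Assumptions 1 and 2, $T_c=g$ for affine $g$, and in general*
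$$\|T_c-g\|_X\le\Big(1+\sqrt{\min(12d,\,3s)}\Big)\sqrt B. \tag{7}$$

The algorithm needs no knowledge of $S$ and has no tuning parameter.

## 5 CONCLUSION

Irrelevant features let a pooled linear model distinguish the trees of a forest, and so reweight them. The resulting bias survives any number of workers. We have given a formula for it, found its worst-case order, exhibited it in Breiman's algorithm, and removed it by centering.

Signed combinations of trees of different sizes are used deliberately to debias Mondrian forests [12]. In SILO they arise unintentionally. A recent preprint [13] also compares joint and separate fits on the same trees, for ridge regression on tree features rather than for a local model.

Our results on Breiman's rule use binary irrelevant features. On continuous noise features, unconstrained CART tends to cut near the ends of an interval, and such cuts contribute little to $R$. Theorem 1 applies to honest trees of that kind, but we have not determined the size of $\operatorname{Cov}(R,e)$ for them. Dependent features also remain open.

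## SUPPLEMENTARY MATERIAL

### A Preliminaries

Fix $x$. We write $\|\cdot\|$ for the $L^2$ norm under the neighbor law and $|\cdot|$ for the Euclidean norm. Let $\Pi$ be the projection onto affine functions of $U_S$, and put $Z^\perp=Z-\Pi Z$.

We use the Frisch–Waugh identity [14]. Add to the oracle model a vector of regressors $Q$, whose value at the test point is $Q(x)$. If $\Gamma=EQ^\perp Q^{\perp T}$ is nonsingular, the prediction changes by
$$\big(Q(x)-(\Pi Q)(x)\big)^T\,\Gamma^{-1}E[Qe]. \tag{8}$$

Under Assumptions 1 and 2, the coordinates of $U$ are independent given $A$. Let $h_j\le1$ be their conditional standard deviations, and set
$$\zeta_j=(x_j-c_j)/h_j,\qquad Z_j=(U_j-c_j)/h_j,\qquad V=1+\sum_j\zeta_jZ_j .$$
If $h_j=0$, then $U_j=c_j=x_j$ and we put $\zeta_j=Z_j=0$. All of $|x_j|,|U_j|,|c_j|,|\zeta_j|,|Z_j|$ are at most $\sqrt3$. An uncut feature has $c_j=0$ and $h_j=1$.

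For every affine function $\psi$,
$$E[V\psi(U)\mid A]=\psi(x),\qquad E[(V-1)^2\mid A]\le3p. \tag{9}$$
Hence
$$|\psi(x)|\le\sqrt{1+3p}\,\|\psi(U)\|. \tag{10}$$
If $\psi$ depends only on $S$, the same argument gives (10) with $s$ in place of $p$. In particular, $T$ and $T_S$ are well defined even when their Gram matrices are singular.

Finally, $E[Vg(U)\mid A]$ is the value at $x$ of the best affine approximation to $g$ on $A$. Put $P(x)=E[Vg(U)]$. An affine fit is at least as accurate as a constant fit, so Jensen's inequality gives
$$\|P-g\|_X^2\le B. \tag{11}$$

### B Proofs of Theorems 1 and 2

**Theorem 1.** In this proof $c$ and $x'$ denote the irrelevant coordinates of the leaf center and of $x$. Write $Q=U_{S^c}=c+\xi$. Then $E[\xi\mid A,U_S,Y]=0$, and $\Delta=E\xi\xi^T$ is diagonal. Its entries satisfy $1-q_j\le\Delta_{jj}\le1$, where $q_j\le\delta$ is the probability that $j$ is cut. Therefore
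$$\Pi Q=\Pi c,\qquad \Gamma=\Delta+Ec^\perp c^{\perp T}\succeq I/2,\qquad v:=E[Qe]=E[ce].$$
Put $b=\Gamma^{-1}v$ and $a=(\Pi c)(x)$. By (8), $T-T_S=(x'-a)^Tb$. Also $x'^Tv=\operatorname{Cov}(R,e)$.

Let $\eta=3d\delta$. For a unit vector $w$,
$$\|w^Tc\|^2\le E\Big[|c|^2\sum_{j\text{ cut}}w_j^2\Big]\le\eta .$$
It follows that $|v|\le\sqrt\eta\,\|e\|$ and $|b|\le2\sqrt\eta\,\|e\|$. By (10), $|a|\le\sqrt{(1+3s)\eta}$.

Next,
$$x'^T(v-b)=x'^T(\Delta-I)b+E\big[(x'^Tc^\perp)(b^Tc^\perp)\big].$$
Since $\sum_jq_j^2\le d\delta$, we have $|(\Delta-I)x'|\le\sqrt\eta$. We also have $\|x'^Tc^\perp\|\le\|R\|\le3d$ and $\|b^Tc^\perp\|\le\sqrt\eta\,|b|$. The left side of (1) is thus at most
$$2\eta\big(1+3d+\sqrt{1+3s}\big)\|e\|\le24\,d\delta(d+\sqrt s)\|e\|.\qquad\square$$

To justify $\delta=d/r$ for symmetric procedures, list the irrelevant features in order of first use on the path of $x$. The path so far does not depend on the unused coordinates of $x$. By symmetry, a new feature is therefore uniform among those not yet listed. The list has length at most $d$, so it contains a given feature with probability at most $d/r$.

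**Theorem 2.** By sign symmetry we may assume $x_j=1$ for all $j\notin S$. Let $\mathcal J$ be the set of irrelevant features on the path.

Negating a feature $j\notin\mathcal J$ in all training points preserves the path and the membership of the leaf, and negates $U_j$. So, given $(\mathcal J,U_S,Y)$, the $U_j$ for irrelevant $j\notin\mathcal J$ are independent uniform signs. For $j\in\mathcal J$ we have $U_j=1$. Permutation symmetry gives $\Pr(j\in\mathcal J)=EJ/r$. Hence, for $Q=U_{S^c}$,
$$EQ^\perp Q^{\perp T}\succeq(1-EJ/r)I, \tag{12}$$
and the full Gram matrix is nonsingular.

The least-squares solution is unique and is invariant under permutations of the irrelevant features, so their slopes are equal. We may therefore replace them by the single regressor $H=\sum_{j\notin S}U_j$, whose value at $x$ is $r$.

Now $H=J+\xi$, where $E[\xi\mid J,U_S,Y]=0$ and $E\xi^2=r-EJ$. Thus $\Pi H=\tilde J$, $E[He]=\operatorname{Cov}(J,e)$ and $\|H^\perp\|^2=r-EJ+\|J^\perp\|^2$. Substituting into (8) gives (2). $\square$

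### C Proofs of Theorem 3 and Corollary 1

**Upper bound.** By (9), $T(x)=E[Vf(U)]$. The residual $g(U)-f(U)$ is orthogonal to affine functions of $U$. So for every affine $\psi$,
$$P(x)-T(x)=E\big[(V-\psi(U))(g(U)-f(U))\big].$$
The choice $\psi=1$ gives $\|V-\psi(U)\|\le\sqrt{3p}$. With $\psi(u)=1+x^Tu$, the uncut features cancel and each cut feature contributes at most $6$, so $|V-\psi(U)|\le6d$.

Since $f$ approximates $g(U)$ at least as well as the constant $g(x)$,
$$|P(x)-T(x)|\le\min(6d,\sqrt{3p})\,\|g(U)-g(x)\|.$$
Now draw the test point $X$ from the design. Given the tree and the leaf, $X$ and $U$ are i.i.d., so $E(g(U)-g(X))^2=2B$. Together with (11), this proves (3).

**Lower bound.** Take $\sigma=0$. Let $g=-1$ on $\{|x_1|\le\sqrt3/2\}$ and $g=1$ elsewhere. Put $k=\min(d-1,\lfloor\sqrt{r/300}\rfloor)$, where $r=p-1$.

If $k<8$, then $\min(p,d^2)$ is bounded. The tree with no splits gives $T=0$ and $\|T-g\|_X^2=B=1$, which suffices.

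Suppose $k\ge8$. With probability $1/2$ the tree has no splits. Otherwise it cuts feature 1 at $\pm\sqrt3/2$ and cuts a uniformly random set of $k$ irrelevant features at $0$. Then $B=1/2$.

Let $|x_1|<\sqrt3/2$. By symmetry $f_S\equiv-1/2$, and $\|e\|\le1$. On the split trees $e=-1/2$, and on the unsplit tree $R=0$. So $\operatorname{Cov}(R,e)=-\bar R/4$, where
$$\bar R=\frac{\sqrt3\,k}{2r}\sum_{j>1}|x_j|$$
has mean $3k/4$ over $x$. The remainder in (1), with $\delta=k/(2r)$, is at most $12k(k+1)(k+2)/r\le k/16$.

The mean of $g-T$ over these $x$ is therefore at least $3k/16-k/16-1/2\ge k/16$. They form half of the design, so $\|T-g\|_X^2\ge k^2B/256$. Finally, $k^2$ is at least a constant multiple of $\min(p,d^2)$. $\square$

**Corollary 1.** Condition on the trees, and let $T$ correspond to the uniform distribution on them. By (3), $\|T-g\|_X\to0$. It remains to compare $\hat g$ with $T$.

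Fix $x$ and put $\phi(u)=(1,u)$. For tree $\theta$, let $E_\theta$ and $\hat E_\theta$ be the population and sample means on its leaf, and let $n_\theta$ be the number of points in the leaf. Let $\Sigma_\theta=E_\theta\phi\phi^T$, and let $\Sigma$ be the average of the $\Sigma_\theta$. Hats denote sample versions. Applying (10) to a single leaf gives $\phi^T\Sigma_\theta^+\phi\le1+3p$ on that leaf.

The matrix Chernoff bound [15] states the following. A sum of $n$ i.i.d. positive semidefinite $\nu\times\nu$ matrices, each with mean $I$ and norm at most $K$, dominates $(n/2)I$ except with probability $\nu e^{-n/(8K)}$. Combining this with the binomial tail bound, the event
$$\mathcal G=\{n_\theta\ge k/2\text{ and }\hat\Sigma_\theta\succeq\Sigma_\theta/2\text{ for all }\theta\}$$
fails with probability at most $M(p+2)e^{-k/(16(1+3p))}\to0$.

Let $z_\theta=(\hat E_\theta-E_\theta)[\phi(U)(Y-f(U))]$, and let $z$ be their average. The population terms average to zero, so on $\mathcal G$ we have $\hat g(x)-T(x)=\phi(x)^T\hat\Sigma^+z$. Hence
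$$(\hat g(x)-T(x))^2\le4(1+3p)\,z^T\Sigma^+z\le\frac{4(1+3p)}M\sum_\theta z_\theta^T\Sigma_\theta^+z_\theta .$$
The last step uses $z^T\Sigma^+z=\sup_b(2b^Tz-b^T\Sigma b)$.

Given $n_\theta\ge1$, the summand has mean at most $(1+3p)E_\theta(Y-f(U))^2/n_\theta$. Also $\|Y-f(U)\|^2\le\sigma^2+\|g(U)-g(x)\|^2$. Integrating over $x$,
$$E\big[(\hat g(X)-T(X))^2\,1_{\mathcal G}\big]\le8(1+3p)^2(\sigma^2+2B)/k\to0.\qquad\square$$

### D Proof of Theorem 4

Number the levels from $0$. We may use one candidate set per level, independent across levels, because this does not change the law of the path of $x$. Break ties between features by independent random priorities. Assumption 3 holds. Constants may depend on $n_0$ and, in (a), on $x_1$.

*Depth is rarely much more than $L$.* A tree has at most $N$ leaves. For fixed $x_S$, a leaf with $J\ge t$ covers at most a fraction $2^{-t}$ of the values of $x_{S^c}$. By sign symmetry, the law of $J$ given the candidate sets does not depend on $x_{S^c}$. Therefore
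$$\Pr(J\ge t\mid\text{candidate sets})\le2^{L-t}. \tag{13}$$

*Shallow nodes are well populated.* Let $t_0=\lfloor L-4\log_2L\rfloor$. Consider all sets obtained by fixing at most $t_0+3$ binary coordinates. In (a), where we assume $x_1>0$ by symmetry, intersect each set with $\{u_1<0\}$ and, separately, with $\{0<u_1<x_1\}$. Call the sample *regular* if each of these sets contains more than $n_0$ distinct points used by the tree.

There are $e^{O(L^2)}$ such sets, each of probability at least $cL^4/N$. A bootstrap sample has at least $N/2$ distinct points, except with probability $e^{-cN}$. So regularity fails with probability at most $e^{-cL^4}$. Since $J\le N$, this is negligible in every estimate below.

On a regular sample, a node of level less than $t_0$ that has not been split on all relevant features contains both labels. It has a nonconstant candidate, since $m>t_0+1$, so it is split. No split of it on an irrelevant feature has a pure child.

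*Part (a).* Let $\tau$ be the first level at which feature 1 is a candidate, so $\Pr(\tau\ge t)=(1-q)^t$. If the node at that level is split, a split with two pure children is available and both children become leaves. Hence $J\le\tau+1$ and $\|J\|=O(1/q)=o(L)$.

Let $\chi=1\{Y=-1\}$ and $\pi=E\chi$, so that $F-g=-2\pi$. Suppose $\tau<t_0$ and the sample is regular. Then level $\tau$ splits on feature 1, at a threshold below $x_1$, and $\chi=0$. So up to the irregular event, $\chi=1$ forces $\tau\ge t_0$ and $J\ge t_0$. In particular $\pi\le(1-q)^{t_0}+e^{-cL^4}\to0$.

For a lower bound, let $t_1=\lceil L\rceil+1$. By (13), the event $\{\tau\ge t_1,\ J<t_1\}$ has probability at least $(1-q)^{t_1}/2$. On it the path uses only irrelevant features. Reflecting feature 1 in the training data preserves this event and the path, and negates $Y$. Thus
$$\pi\ge(1-q)^{t_1}/4\ge(1-q)^L/16 .$$

For integers $t\ge L$, (13) and $J\le\tau+1$ now give
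$$\Pr(J\ge t)\le(1-q)^{t-1}2^{L-t}\le32\,\pi\,2^{L-t}.$$
So $E(J-L)_+=O(\pi)$. Since $t_0\sim L$, it follows that $E[J\chi]\sim\pi L$. As $EJ=o(L)$, also $\operatorname{Cov}(J,\chi)\sim\pi L$.

Before level $\tau$, the path depends on the training values of feature 1 only through their signs. With probability tending to one, the leaf consists of the positive points in the node at level $\tau$. So $U_1$ converges in law to the uniform distribution on $[0,\sqrt3]$, and the Gram matrix of $(1,U_1)$ has a bounded inverse.

Consequently $\Pi\chi$ has coefficients $O(\pi)$, and $\tilde J(x)=O(1/q)$. Since $q^2p=qm\ge2qL\to\infty$, we have $\gamma\to1$. Substituting $Y=1-2\chi$ in (2),
$$T-g=O(\pi)-2\gamma\big(\operatorname{Cov}(J,\chi)+O(\pi/q)\big)\sim-2\pi L .$$
This proves (4).

*Part (b).* Negating feature 1 or feature 2, together with all responses, preserves the law of the data and the CART criterion. So we may take $x=(1,\dots,1)$. As in the proof of Theorem 2, $U$ is uniform on the leaf given the set of features on the path.

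Let $\chi$ now indicate that both relevant features are on the path. Then $F=E\chi$ and $\operatorname{Cov}(J,Y)=\operatorname{Cov}(J,\chi)$.

Let $\tau$ now be the first level at which the path *splits* on a relevant feature, with $\tau=\infty$ if there is none. We claim that
$$\Pr(\tau=t)\le\frac2{p-1}\ \text{ for all finite }t,\qquad \Pr(\tau<L/2)\ge\frac{cL}p. \tag{14}$$
The argument is a symmetry coupling of the kind used in lower bounds for greedy trees [16].

Grow an auxiliary path with feature 2 deleted from every candidate set. The other $p-1$ features are i.i.d. and jointly independent of $y$. So at each level, the auxiliary path splits on feature 1 with probability $1/(p-1)$ times the probability that it splits at all. The two paths agree until the true path splits on feature 2. This and the symmetric construction give the first bound.

If the auxiliary path splits on feature 1 before level $L/2$, then $\tau<L/2$. On a regular sample it makes a split at every such level, and it splits on feature 1 at most once. This gives the second bound.

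By (13) and (14), $\Pr(\tau<\infty)=O(L/p)=o(1)$. Hence the Gram matrix of $(1,U_1,U_2)$ tends to the identity, and $f_S$ has coefficients $O(L/p)$. On a regular sample, $\tau\ge t_0$ implies $J\ge t_0$. Using (13) and (14) again,
$$\|J-L\|^2=O(L^3/p+\log^2L)=O(L^3/p). \tag{15}$$

Given $\tau<L/2$, the other relevant feature is a candidate within the next $L/4$ levels with probability $1-o(1)$. On a regular sample it then gives the unique split with pure children. In that case $\chi=1$ and $J\le3L/4$. Therefore $F>0$ and
$$E[(J-L)\chi]\le-cL^2/p+E(J-L)_+=-cL^2/p+O(1).$$

By (15), both $E\chi\cdot E(J-L)$ and $\operatorname{Cov}(J,f_S(U))$ are $O\big((L/p)\sqrt{L^3/p}\big)=o(L^2/p)$. Thus $\operatorname{Cov}(J,e)\le-c'L^2/p$ for large $N$.

Finally, $\tilde J(x)=O(L)=o(p)$ and $\|J^\perp\|^2=O(L^3/p)$, so $\gamma\ge cp/(p+L^3/p)$. Since $T_S=o(1)$, formula (2) gives (5). $\square$

**Remark 1.** In both cases the oracle Gram matrix has a bounded inverse, and $EJ/r\to0$. By (12) and block inversion, the full Gram matrix has an inverse of norm $O(p)$. Each entry of the normal equations is an average of $W$ bounded i.i.d. terms. So the Gram matrix is estimated with error $O_P(p/\sqrt W)$, and its right-hand side with error $O_P(\sqrt{p/W})$. The coefficient vector has norm $O(p^{3/2})$, and $|x|=O(\sqrt p)$. The prediction error is therefore $O_P(p^4/\sqrt W)$.

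### E Proof of Theorem 5

*The population splits.* Rescale a dyadic interval of generation $k$ to $[0,1]$, and put $a_i=i^{-2/3}$. Up to sign, the primitive of $g$ minus its mean on that interval is the Takagi-type series
$$G(t)=\sum_{i\ge0}(-1)^ia_{k+1+i}\,2^{-i}\operatorname{dist}(2^it,\mathbb Z).$$
Its terms alternate in sign and do not increase in absolute value. So $0\le G(t)\le a_{k+1}\min(t,1-t)$, and the upper bound is attained at $t=1/2$.

The population gain $G(t)^2/(t(1-t))$ is therefore maximized only at $t=1/2$, where it is positive. Irrelevant features have zero population gain.

*The limit $N\to\infty$.* Fix $d$ and $p$, and let $x_1$ not be a dyadic point. Consider the empirical integrals, over boxes, of polynomials of degree at most two in $(X,y)$. For each monomial, their maximal deviation has expectation $O(N^{-1/2})$, because boxes form a VC class and the envelopes are square integrable [17, Theorems 2.6.7 and 2.14.1].

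In a node with $n$ points, the gain of a cut is at most $2n^{-1}\sum(y_i-\bar y)^2$, where the sum is over the smaller child. So cuts near the ends have uniformly small gain, and the gains converge uniformly over nodes whose probability is bounded below.

Now fix any small tolerance and induct on the level. Except with probability $O(N^{-1/2})$, the path splits on feature 1 whenever it is a candidate, within that tolerance of the dyadic midpoint. Otherwise it splits on a new irrelevant feature, which is available because $m>d$.

The response is sub-Gaussian, so $E\max_iy_i^2=O(\log N)$. The exceptional event is thus negligible, and the moments in (2) converge. In the limit,
$$D\sim\operatorname{Bin}(d,1/3),\qquad J=d-D,$$
and $U_1$ is uniform on the dyadic interval of generation $D$ containing $x_1$. Moreover $E(Y\mid D,U_1)=g(U)$.

*The linear terms are negligible.* Let $h=2^{-D}$. Then $|U_1-x_1|\le2\sqrt3\,h$ and $\operatorname{Var}U_1\ge Eh^2$. Also $E(|g(U)|\mid D)=O(d^{1/3})$. Hence $f_S$ has slope $O(d^{1/3}Eh/Eh^2)$, and $\tilde J$ has slope $O(d\,Eh/Eh^2)$.

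We have $(Eh)^2/Eh^2=(25/27)^d$. It follows that
$$T_S-F,\qquad \operatorname{Cov}(J,f_S(U)),\qquad \tilde J(x)-EJ$$
are exponentially small in $d$, uniformly in $x$. Since $r\ge3d$ and $\|J^\perp\|^2\le\operatorname{Var}J\le d$, we get $\gamma\ge1/3$ for large $d$.

*The main terms.* We have $E(Y\mid D)=\sum_{k\le D}(-1)^ka_k\rho_k(x_1)$. By orthonormality,
$$\|F-g\|_X^2=\sum_ka_k^2\Pr(D<k)^2=O(d^{-1/3}),$$
$$\|\operatorname{Cov}(J,Y)\|_X^2=\sum_ka_k^2\operatorname{Cov}(D,1\{D\ge k\})^2 .$$
By the central limit theorem, the covariance in the last sum is at least $c\sqrt d$ whenever $|k-d/3|\le\sqrt d$. The sum is therefore at least $c'\sqrt d\cdot d^{-4/3}\cdot d=c'd^{1/6}$. Formula (2) completes the proof. $\square$

**Remark 3.** The law of $(D,U_1)$ is the same as above, and $\|e\|=O(d^{1/3})$. Given $D$, some irrelevant feature is cut twice with probability at most $d^2/r$. Hence
$$E(R\mid D,U_1)=(d-D)\kappa(x)+O(d^3/r),\qquad \kappa(x)=\frac{\sqrt3}{2r}\sum_{j>1}|x_j|.$$
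Theorem 1 with $\delta=d/r$ gives $T-T_S=\kappa(x)\operatorname{Cov}(d-D,e)+o(1)$, uniformly in $x$. The covariance depends only on $x_1$. The factor $\kappa$ does not depend on $x_1$ and has mean $3/4$. The same bounds follow.

### F Proof of Theorem 6

Under Assumption 3, an irrelevant feature on the path is constant in the leaf. For one that is not on the path, a sign change negates its sample covariances with the response and with every other feature. These covariances therefore have mean zero, and the slope vanishes.

Under Assumption 2, $C=\operatorname{diag}(Eh_j^2)$. Put $t_j=E[Z_jg(U)\mid A]$. The $j$th slope is $E[h_jt_j]/Eh_j^2$, with $0/0=0$. For $j\notin S$ we have $t_j=0$, so the slope is zero. For affine $g$, the slope is exact whenever $Eh_j^2>0$, and otherwise $U_j=x_j$. So $T_c=g$ in that case.

In general, since $x_j-EU_j=E[\zeta_jh_j]$,
$$P(x)-T_c(x)=E\sum_{j\in S}\omega_jt_j,\qquad \omega_j=\zeta_j-\frac{E[\zeta_jh_j]}{Eh_j^2}\,h_j .$$
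Here $\omega_j$ is the least-squares residual of $\zeta_j$ on $h_j$. Consequently
$$E\omega_j^2\le E\zeta_j^2\le3,\qquad E\omega_j^2\le E(\zeta_j-x_jh_j)^2\le12\Pr(j\text{ is cut}).$$
Thus $\sum_{j\in S}E\omega_j^2\le\min(3s,12d)$.

By Bessel's inequality, $\sum_jt_j^2\le\operatorname{Var}(g(U)\mid A)$. The mean of this variance over trees and test points is $B$. The Cauchy–Schwarz inequality now gives $\|P-T_c\|_X^2\le\min(3s,12d)B$, and (7) follows from (11). $\square$
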